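# On the optimal complexity of solving convex feasibility problems with low-dimensional expensive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies feasibility problems with cheap and expensive constraints. The cheap constraints define a known compact convex set. The expensive constraints are convex Lipschitz inequalities, each involving its own group of $d$ variables, and each group ranges over a set of diameter at most one. Their $p$th derivatives are Hölder continuous with exponent $\beta$; the nonsmooth case $p=0$, $\beta=1$ is included. One evaluation computes all the expensive constraints at one point. Let $\zeta=(d-2)/(d(p+\beta))$. A deterministic first-order method is introduced that either certifies infeasibility or finds a point that satisfies the cheap constraints and violates no expensive constraint by more than $\varepsilon$. It uses $O(\varepsilon^{-\zeta}|\log(\varepsilon)|^2)$ evaluations if $d\ge3$ and $O(|\log(\varepsilon)|^4)$ if $d=2$. These bounds need no regularity assumption and do not depend on the total number of variables or constraints. For every $d\geq 3$, $p$, and $\beta$, the exponent is optimal: on problems with polynomially many expensive constraints, $\Omega(\varepsilon^{-\zeta})$ evaluations are necessary, even for randomized methods that use derivatives of all orders. Methods that evaluate only at points satisfying the cheap constraints need $\Omega(\varepsilon^{-1/(p+\beta)})$ evaluations for every $d\ge2$, so they are not optimal.

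**Key words:** Complexity, feasibility problem, cheap constraints, cutting planes, lower bounds.

**Mathematics Subject Classification (2010):** 90C25, 90C60, 65K05, 68Q25.

## 1 Introduction

Large feasibility problems are often assembled from small components. Each unit of a network may have an operating region that involves a few variables and is known only through a simulation, while the conditions that couple the units are explicit. A solver calls the simulations, updates a model, and solves a subproblem with the coupling conditions. The question addressed here is how many times the simulations must be called.

Birgin, Bueno, and Martínez [3] analyzed feasibility problems with expensive and cheap constraints. Their method minimizes regularized $p$th-order models of the squared infeasibility, and all its trial points satisfy the cheap constraints. With Lipschitz derivatives and a gradient-domination property, it needs $O(|\log(\varepsilon)|)$ evaluations. Without that property, it may stop at an infeasible stationary point, and the authors observe that certifying infeasibility requires further assumptions or global optimization. Their bounds also involve the initial sum of squares, which may be proportional to the number of constraints. This leaves open what a conclusive answer costs in a large problem without regularity, and whether anything is lost by keeping the cheap constraints satisfied.

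In this work, both questions are answered for convex problems with $q$ expensive constraints, each depending on its own $d$ variables. The range of each group of variables, the Lipschitz constants of the constraints, and the $\beta$-Hölder constants of their $p$th derivatives are normalized to one. Precision is measured by the largest violation. Define
$$
\nu=p+\beta\ge1\qquad\text{and}\qquad \zeta=\frac{d-2}{d\,\nu}. \tag{1}
$$
For $d\ge3$, the worst-case number of evaluations, taken over all $q$ and all convex cheap constraints, is shown to lie between
$$
\Omega\left(\varepsilon^{-\zeta}\right)\qquad\text{and}\qquad O\left(\varepsilon^{-\zeta}|\log(\varepsilon)|^2\right).
$$
For $d=2$, it is $O(|\log(\varepsilon)|^4)$. The upper bounds use only first derivatives, whatever the value of $p$. The lower bound allows randomization and derivatives of all orders. Methods that, like the one in [3], evaluate only at points satisfying the cheap constraints are shown to need $\Omega(\varepsilon^{-1/\nu})$ evaluations.

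The same access model underlies multicut decomposition [2] and the bundle method of [17]. In this setting, general cutting-plane and subgradient methods [16] give the bounds $O(q\log(q/\varepsilon))$ and $O(q/\varepsilon^2)$. The closest earlier result is that of Dong, Jiang, Lee, Padmanabhan, and Ye [9], who minimize a sum of $q$ convex functions of $d$ variables with $O(qd\log(qd/\varepsilon))$ sequential calls to individual terms. As discussed in [9], interior-point methods take about $\sqrt{qd}$ iterations. To the best of our knowledge, the bounds previously available that do not depend on $q$ come from approximating every constraint in advance. This takes $O(\varepsilon^{-(d-1)/2})$ half-spaces [5, 10] or $O(\varepsilon^{-d/\nu})$ Taylor polynomials. For nonsmooth constraints, these constructions give the exponents $1/2$, $1$, and $3/2$ for $d=2,3,4$. The optimal exponents are $0$, $1/3$, and $1/2$.

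The method keeps the subproblem of Kelley [14], but chooses the evaluation points differently and averages the solutions. It borrows barycentric spanners from [1] and the spherical net construction from [5, 10]. The averaging is in the spirit of approachability [4] and is analyzed with continuous exponential weights [7]; related combinations of cuts and volume potentials appear in [9, 11]. The lower bound hides a chain, as in the theory of parallel convex optimization [8, 15]. It uses a design of the type in [13] and secret sharing by random linear codes [6].

The algorithm is described in Section 2 and analyzed in Section 3. Section 4 constructs the examples that give the lower bounds. Section 5 contains final remarks.

**Notation.** The Euclidean norm and its induced norms are written $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. For $v\in\mathbb R^d$, $\hat v=(1,v)\in\mathbb R^{d+1}$. If $G$ is convex, $G'(y)$ is a subgradient at $y$, and $v\mapsto G(y)+G'(y)^T(v-y)$ is the corresponding *linearization*. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$, $p$, and $\beta$.

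## 2 Proposed algorithm

Let $d\ge2$ and write $x=(x_1,\dots,x_q)$ with $x_j\in\mathbb R^d$. The problem is to find $x$ such that
$$
x\in X\quad\text{and}\quad g_j(x_j)\le0,\quad j=1,\dots,q. \tag{2}
$$
The known convex set $X$ represents the cheap constraints, and the convex functions $g_j$ are expensive. An *evaluation* at $x\in\mathbb R^{qd}$ returns $g_j(x_j)$ and $g_j'(x_j)$ for all $j$. Only evaluations are counted. A point is *$\varepsilon$-feasible* if $x\in X$ and $g_j(x_j)\le\varepsilon$ for all $j$.

At every moment, the model $M_j$ is the maximum of all the linearizations of $g_j$ computed so far. Thus $M_j\le g_j$, and $M_j$ never decreases. The subproblem is to find $x$ such that
$$
x\in X\quad\text{and}\quad M_j(x_j)\le0,\quad j=1,\dots,q. \tag{3}
$$
If (3) has no solution, the linearizations certify that (2) has none. Throughout, $K=2^{p+1}+1$.

**Algorithm 2.1.** Let $\varepsilon\in(0,\frac12]$ and $x^0\in X$ be given. Evaluate at $x^0$. If $g_j(x^0_j)>1$ for some $j$, stop declaring infeasibility. Otherwise, set $k\leftarrow0$.

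**Step 1.** Set $\tau=2^{-k}$. If $\tau\le\varepsilon$, stop returning $x^k$. Otherwise, define
$$
\Lambda=(8K+4)\tau^{-\zeta},\quad H=2\Lambda\tau,\quad \eta=\frac1{100dH},\quad \xi=\frac\tau{21},\quad T=\left\lceil\frac{(d+1)\log(2/\xi)}{\eta\xi}\right\rceil .
$$

**Step 2.** Run Algorithm 2.2 for every constraint.

**Step 3.** For $t=1,\dots,T$, run Algorithm 2.3 for every constraint and then compute any solution $x^{k,t}$ of (3). If there is none, stop declaring infeasibility.

**Step 4.** Set $x^{k+1}=\frac14x^k+\frac3{4T}\sum_{t=1}^Tx^{k,t}$, update $k\leftarrow k+1$, and go to Step 1.

Algorithms 2.2 and 2.3 deal with a single constraint. Their $q$ copies run simultaneously, so one evaluation serves one request from each copy. To describe them, we fix $k$ and $j$ and write
$$
G(v)=g_j(x_j^k+v),\qquad M(v)=M_j(x_j^k+v),\qquad v^t=x_j^{k,t}-x_j^k .
$$

Both use the method of centers of gravity [16], in the following form. The functions $\Gamma$ and $\psi$ are convex and 1-Lipschitz, and only $\Gamma$ is expensive. The set $Q\subset\mathbb B$ is non-empty, compact, and convex, $s\in\mathbb R$, and $\delta\in(0,\frac12]$. Volumes are taken in the affine hull of $Q$.

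**Procedure** $\mathrm{Search}(\Gamma,Q,\psi,s,\delta)$. Set $Q_1=Q$. For $i=1,2,\dots$, evaluate $\Gamma$ at the centroid $y_i$ of $Q_i$. Put $a_i=\Gamma'(y_i)$ if $\Gamma(y_i)>s+\delta$, and $a_i=\psi'(y_i)$ otherwise. Define $Q_{i+1}=\{y\in Q_i: a_i^T(y-y_i)<0\}$. Stop when $\mathrm{vol}(Q_{i+1})<(\delta/2)^{\dim Q}\,\mathrm{vol}(Q)$. Among the $y_i$ with $\Gamma(y_i)\le s+\delta$, if there are any, return one that minimizes $\psi$.

Algorithm 2.2 collects linearizations until moving a fraction $1/\Lambda$ of the way to any solution of (3) keeps the violation at most $2\tau$. Its Step 2 finds suitable coordinates, and its Step 3 explores slices of dimension $d-1$. Let $G^{\rm s}(v)=\max\{G(v),G(-v)\}$.

**Algorithm 2.2.** Execute the following steps for every $\Delta\in\{2\tau,4\tau,8\tau,\dots\}$ with $\Delta\le2$.

**Step 1.** Initialize the $d\times d$ matrix $W\leftarrow\tau I$. Below, $\delta_W=\min\{\Delta,\,1/(2d\|W^{-1}\|)\}$ for the current $W$.

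**Step 2.** For $i=1,\dots,d$, compute
$$
y=\mathrm{Search}\left(G^{\rm s},\ \mathbb B,\ v\mapsto-(W^{-1}v)_i/\|W^{-1}\|,\ 2^{p+1}\Delta,\ \delta_W\right).
$$
As soon as $(W^{-1}y)_i\ge2$, replace the $i$th column of $W$ with $y$ and restart Step 2.

**Step 3.** Set $R=3(p+1)(8K+4)\max\{1,(\Lambda\Delta^{1/\nu})^{-1}\}$. Consider every $\rho\in\{1/d,2/d,4/d,\dots\}$ with $\rho\le R$, and every facet $F$ of $[-\rho,\rho]^d$ with $\mathbb B\cap WF\neq\emptyset$. In the affine hull of $F$, take the sphere of radius $3d\rho$ concentric with $F$. For every $w$ in a smallest $\sqrt\rho$-net of this sphere, call
$$
\mathrm{Search}\left(G,\ \mathbb B\cap WF,\ v\mapsto\|W^{-1}v-w\|/\|W^{-1}\|,\ \Delta,\ \delta_W\right).
$$

Algorithm 2.3 prevents the violations of $v^1,\dots,v^T$ from accumulating. It maintains a set $U_t$ of candidate inequalities $a^T\hat v\le0$, and gives more weight to those that the previous solutions have violated most.

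**Algorithm 2.3.** Let $t$ be the current index in Step 3 of Algorithm 2.1.

**Step 1.** If $t=1$, define, with the current model,
$$
P=\{v\in\mathbb B:M(v)\le0\},\qquad U_1=\{a\in\mathbb R^{d+1}:\|a\|\le2,\ a^T\hat v\le H\text{ for all }v\in P\}.
$$

**Step 2.** Let $\mu_t$ be the probability measure on $U_t$ with density proportional to $\exp(\eta\sum_{s<t}a^T\hat v^s)$. Let $c_t$ be its mean and $\Sigma_t$ its covariance matrix.

**Step 3.** For each of the $2(d+1)$ points $b=c_t\pm\frac14\Sigma_t^{1/2}e_i$, where the $e_i$ are the coordinate vectors, call $\mathrm{Search}(G,\mathbb B,v\mapsto-b^T\hat v/3,0,\xi)$.

**Step 4.** If the call for some $b$ returned $y$ with $b^T\hat y>-3\xi$, choose one such $y$ and set $U_{t+1}=\{a\in U_t:a^T\hat y\le-3\xi\}$. Otherwise, set $U_{t+1}=U_t$.

**Remark.** Constraints that share variables are brought to the form (2) by copying the variables and including the equality of the copies in $X$. If each constraint has its own subroutine, nothing else changes. Suppose instead that all of them must be evaluated at a common point, and that each variable occurs in at most $D$ constraints. Then a greedy coloring splits the constraints into at most $dD$ classes with disjoint variables, and the upper bounds below are multiplied by $dD$.

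## 3 Complexity results

**Assumption A1** *The set $X$ is non-empty, compact, and convex, and $\|x_j-y_j\|\le1$ for all $x,y\in X$ and all $j$.*

**Assumption A2** *Each $g_j:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. For an integer $p\ge0$ and $\beta\in(0,1]$ with $p+\beta\ge1$, each $g_j$ is $p$ times differentiable and*
$$
\|D^pg_j(u)-D^pg_j(w)\|\le\|u-w\|^\beta\quad\text{for all }u,w\in\mathbb R^d.
$$

Other constants are reduced to one by scaling. In Lemmas 3.2–3.5, we suppose that Assumptions A1 and A2 hold and that $G(0)\le\tau\le1$, and we write $\ell=\log(4/\tau)$.

The following form of Grünbaum's inequality is used; see [12] and [9, Thm.2.14]. Let $\mu$ be a log-concave probability measure with mean $c$ and nonsingular covariance matrix $\Sigma$. Then every half-space $\mathcal H$ containing a point $b$ satisfies
$$
\mu(\mathcal H)\ge 1/e-\|\Sigma^{-1/2}(b-c)\|. \tag{4}
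$$

**Lemma 3.1** *Procedure Search makes $O(|\log(\delta)|)$ evaluations of $\Gamma$. Suppose that all the linearizations it computes are at most $s$ at a point $v\in Q$. Then it returns $y\in Q$ with $\Gamma(y)\le s+\delta$ and $\psi(y)\le\psi(v)+\delta$.*

*Proof:* By (4), $\mathrm{vol}(Q_{i+1})\le(1-1/e)\mathrm{vol}(Q_i)$, which gives the count. By the stopping rule, some point $v'$ of $v+\frac\delta2(Q-v)$ was removed at some step $i$. Since $\|v'-v\|\le\delta$ and $\|a_i\|\le1$, we have $a_i^T(v-y_i)\ge-\delta$. If $\Gamma(y_i)>s+\delta$, the linearization at $y_i$ would exceed $s$ at $v$. Therefore $\Gamma(y_i)\le s+\delta$ and $a_i=\psi'(y_i)$, so that $\psi(v)\ge\psi(y_i)-\delta$. □

The next lemma is the only place where smoothness enters the analysis.

**Lemma 3.2** *If $\|v\|^\nu\le\Delta$ and $|G|\le\Delta$ on the segment $[0,(p+1)v]$, then $G^{\rm s}(v)\le2^{p+1}\Delta$.*

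*Proof:* Let $\varphi(s)=G(sv)$. Its finite difference of order $p+1$ on the nodes $-1,0,\dots,p$ equals
$$
\int_{[0,1]^p}\left[\varphi^{(p)}(s_1+\dots+s_p)-\varphi^{(p)}(s_1+\dots+s_p-1)\right]ds,
$$
which is read as $\varphi(0)-\varphi(-1)$ if $p=0$. By Assumption A2, its absolute value is at most $\|v\|^\nu$. Solving for $\varphi(-1)$ gives $G(-v)\le(2^{p+1}-1)\Delta+\Delta$. Also, $G(v)\le\Delta$. □

**Lemma 3.3** *Fix $\Delta$, and let $W$ be the matrix at the end of Step 2 of Algorithm 2.2. After Step 3, the following hold for all $v\in\mathbb B$.*

(a) *If $G^{\rm s}(v)\le2^{p+1}\Delta$, then $\|W^{-1}v\|_\infty\le3$.*

(b) *If $M(v)\le\Delta$ and $\|W^{-1}v\|_\infty\le R$, then $G(v/4)\le K\Delta$.*

*The number of evaluations made for this $\Delta$ is $O(\ell^2+\ell R^{(d-2)/2})$.*

*Proof:* Each call in Step 2 returns a point, by Lemma 3.1 with $v=0$. The columns of $W$ always belong to $\mathbb B$ and satisfy $G^{\rm s}\le K\Delta$. By convexity,
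$$
G(Wu)\le K\Delta\quad\text{whenever }\|u\|_1\le1. \tag{5}
$$
Each replacement at least doubles $|\det W|$, which starts at $\tau^d$ and never exceeds one. So there are $O(\ell)$ replacements, $\|W^{-1}\|=O(\tau^{-d})$, and each call to Search costs $O(\ell)$ evaluations. In Step 3, there are $O(\ell)$ values of $\rho$, and each net has $O(\rho^{(d-2)/2})$ points. Summing over $\rho$ gives the count.

Let $v$ be as in (a). Lemma 3.1, applied to the last pass of Step 2, gives $(W^{-1}v)_i\le2+1/(2d)$ for all $i$. The same holds for $-v$, which proves (a).

Let $v$ be as in (b). If $\|W^{-1}v\|_\infty\le1/d$, the conclusion follows from (5). Otherwise, some $\rho$ of Step 3 satisfies $\rho\le\|W^{-1}v\|_\infty<2\rho$. The point $u=\rho W^{-1}v/\|W^{-1}v\|_\infty$ lies in a facet $F$ of $[-\rho,\rho]^d$. Since $Wu\in[0,v]$ and $M(0)\le\tau$, we have $M(Wu)\le\Delta$. Define the compact convex set
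$$
S=\{y\in F: Wy\in\mathbb B,\ G(Wy)\le2\Delta\}.
$$
By Lemma 3.1, $S$ is non-empty, and every point $w$ of the net satisfies
$$
\mathrm{dist}(w,S)\le\|w-u\|+1/(2d). \tag{6}
$$

We claim that $\mathrm{dist}(u,S)\le1/d$. Suppose that $u\notin S$, and let $n$ be the unit vector pointing to $u$ from its projection onto $S$. The ray from $u$ in the direction $n$ meets the sphere at distance at least $2d\rho$ from $u$. Choose a point $w$ of the net within $\sqrt\rho$ of this intersection. Since $\sqrt\rho\le d\rho$, the number $\alpha=n^T(w-u)$ is at least $d\rho$. Moreover,
$$
\|w-u\|\le\sqrt{\alpha^2+\rho}\le\alpha+1/(2d)\qquad\text{and}\qquad\mathrm{dist}(w,S)\ge\alpha+\mathrm{dist}(u,S).
$$
Together with (6), these inequalities prove the claim.

Thus $u=y+y'$ with $y\in S$ and $\|y'\|_1\le1$. By (5), $G(Wu/2)\le(2\Delta+K\Delta)/2\le K\Delta$. Since $v/4\in[0,Wu/2]$, (b) follows. □

**Lemma 3.4** *Algorithm 2.2 makes $O(\ell^3+\ell\tau^{-\zeta})$ evaluations. When it ends, every $v\in\mathbb B$ with $M(v)\le0$ satisfies $G(v/\Lambda)\le2\tau$.*

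*Proof:* There are $O(\ell)$ values of $\Delta$, so the count for $d=2$ follows from Lemma 3.3. For $d\ge3$, the sum of $R^{(d-2)/2}$ over $\Delta$ is $O(\ell+(\Lambda\tau^{1/\nu})^{-(d-2)/2})$. By (1), $\Lambda\tau^{1/\nu}\ge\tau^{2/(d\nu)}$, so this sum is $O(\ell+\tau^{-\zeta})$, as required.

Suppose that $v\in\mathbb B$, $M(v)\le0$, and $G(v/\Lambda)>2\tau$. Choose $w\in[0,v/\Lambda]$ with $G(w)=2\tau$, and let $G_{\min}\in[-1,\tau]$ be the minimum of $G$ on $[0,w]$. Let $\Delta$ be the smallest of $2\tau,4\tau,\dots$ that is at least $-G_{\min}$. Then $\Delta\le2$, $|G|\le\Delta$ on $[0,w]$, and $G(w)-G_{\min}\ge\Delta/2$. By convexity, $s\mapsto G(sw)$ has slope at least $\Delta/2$ for $s\ge1$. Hence
$$
G((2K+1)w)>K\Delta. \tag{7}
$$

Put $\theta=\min\{1,\Lambda\Delta^{1/\nu}\}/(p+1)$. Since $\|w\|\le1/\Lambda$, Lemma 3.2 applies to $\theta w$. Lemma 3.3(a) then gives $\|W^{-1}w\|_\infty\le3/\theta$ for the matrix $W$ associated with $\Delta$. Thus $v'=(8K+4)w$ satisfies $\|W^{-1}v'\|_\infty\le R$. Since $\Lambda\ge8K+4$, we also have $v'\in[0,v]$, and so $M(v')\le\tau\le\Delta$. Lemma 3.3(b) gives $G(v'/4)\le K\Delta$, which contradicts (7). □

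**Lemma 3.5** *Algorithm 2.3 is well defined. If Step 3 of Algorithm 2.1 is completed and $\bar v=\frac1T\sum_{t=1}^Tv^t$, then $G(\frac34\bar v)\le\tau/2$.*

*Proof:* We first show that the sets $U_t$ retain a small ball associated with each linearization. Let $L$ be any linearization of $G$, whether or not it was computed. Then $L(0)\le\tau$. Put
$$
\theta=\frac{\tau}{2\tau-L(0)}\in(0,1],
$$
and note that $|\theta L(0)|\le\tau$. Define $a_L\in\mathbb R^{d+1}$ by $a_L^T\hat v=\theta L(v)-6\xi$, and let $\mathcal B$ be the ball with center $a_L$ and radius $\xi$. Every $a\in\mathcal B$ satisfies $\|a\|\le\sqrt2+7\xi<2$ and
$$
a^T\hat v\le\theta L(v)-4\xi\quad\text{for all }v\in\mathbb B. \tag{8}
$$
If $v\in P$, Lemma 3.4 gives $L(v/\Lambda)\le2\tau$. Thus $L(v)\le L(0)+\Lambda(2\tau-L(0))$, and $\theta L(v)\le(1+\Lambda)\tau\le H$. Hence $\mathcal B\subset U_1$. A point $y$ used in Step 4 of Algorithm 2.3 satisfies $L(y)\le G(y)\le\xi$, so (8) gives $a^T\hat y\le-3\xi$ on $\mathcal B$. Therefore $\mathcal B\subset U_t$ for all $t$. In particular, $\mu_t$ is well defined and log-concave, and $\Sigma_t$ is nonsingular.

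Next, we show that
$$
Z_t=\int_{U_t}\exp\Big(\eta\sum_{s<t}a^T\hat v^s\Big)\,da
$$
is nonincreasing. Let $\alpha=1/(25d)$ and $Y=\eta a^T\hat v^t$, where $a$ has distribution $\mu_t$. Since $v^t\in P$, we have $Y\le\eta H=\alpha/4$.

If Step 4 makes a cut, the discarded half-space contains one of the points $b$. By (4), its measure is at least $1/e-1/4>1/9$. Thus $Z_{t+1}/Z_t\le\frac89e^{\alpha/4}<1$.

If no cut is made, then $Z_{t+1}/Z_t=\mathbb E\,e^Y$. Since $v^t$ comes from a solution of (3), Lemma 3.1 gives $b^T\hat v^t\le0$ for all the points $b$. Hence $m=-\mathbb EY$ satisfies
$$
m\ge\frac\eta4\|\Sigma_t^{1/2}\hat v^t\|_\infty\ge\frac{\sqrt{\mathrm{Var}\,Y}}{4\sqrt{d+1}},
$$
and so $\mathbb EY^2\le(16d+17)m^2\le m^2/\alpha$. We now use $e^s\le1+s+s^2$ for $s\le1$. If $m\le\alpha$, then $\mathbb E\,e^Y\le1-m+m^2/\alpha\le1$. If $m>\alpha$, then (4) gives $\Pr(Y\le-m)\ge1/3$, and
$$
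\mathbb E\,e^Y\le\tfrac13e^{-\alpha}+\tfrac23e^{\alpha/4}\le1-\tfrac16\alpha+\tfrac38\alpha^2\le1 .
$$

Finally, let $V$ be the volume of the unit ball of $\mathbb R^{d+1}$. Jensen's inequality on $\mathcal B$ gives
$$
\xi^{d+1}V\exp\big(\eta T(\theta L(\bar v)-6\xi)\big)\le Z_{T+1}\le Z_1\le2^{d+1}V.
$$
By the choice of $T$, $\theta L(\bar v)\le7\xi=\tau/3$, that is, $L(\bar v)\le(2\tau-L(0))/3$. Therefore
$$
L(\tfrac34\bar v)=\tfrac14L(0)+\tfrac34L(\bar v)\le\tau/2 .
$$
Taking $L$ to be a linearization at $\frac34\bar v$ completes the proof. □

**Theorem 3.1** *Suppose that Assumptions A1 and A2 hold. Then Algorithm 2.1 either returns an $\varepsilon$-feasible point or stops with a subproblem (3) that has no solution, in which case (2) is infeasible. The number of evaluations is*
$$
O\left(\varepsilon^{-\zeta}|\log(\varepsilon)|^2\right)\ \text{ if }d\ge3,\qquad O\left(|\log(\varepsilon)|^4\right)\ \text{ if }d=2,
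$$
*with constants that do not depend on $q$ or $X$.*

*Proof:* If $g_j(x_j^0)>1$, its linearization is positive on all of $X$, and (3) has no solution. Otherwise, $x^0$ is $1$-feasible. By Lemma 3.5 and the convexity of $X$, each iterate $x^k$ is $2^{-k}$-feasible.

At iteration $k$, $T=O(\tau^{-\zeta}\ell)$, and each execution of Algorithm 2.3 makes $O(\ell)$ evaluations. Adding the count in Lemma 3.4, the iteration costs
$$
O\left(\tau^{-\zeta}\ell^2+\ell^3\right) \tag{9}
$$
evaluations. The bounds follow by summing (9) over $\tau=2^{-k}>\varepsilon$. □

An objective function can be added with the same bounds, and an error bound makes the dependence on $\varepsilon$ logarithmic for every $d$.

**Corollary 3.1** *Suppose that Assumptions A1 and A2 hold and that the solution set $X_*$ of (2) is non-empty.*

(a) *Let $f$ be a known continuous convex function. An $\varepsilon$-feasible point with $f(x)\le\min_{X_*}f$ can be found within the bounds of Theorem 3.1.*

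(b) *Suppose that, for a known $\kappa\in(0,1]$ and all $x\in X$,*
$$
\kappa\min_{y\in X_*}\max_j\|x_j-y_j\|\le\max\{0,g_1(x_1),\dots,g_q(x_q)\}.
$$
*Then an $\varepsilon$-feasible point can be found with $O(\kappa^{-\zeta}\log^3(4/\kappa)\,|\log(\varepsilon)|)$ evaluations.*

*Proof:* For (a), let $x^0$ minimize $f$ on $X$, and let $x^{k,t}$ minimize $f$ subject to (3). These points satisfy $f\le\min_{X_*}f$, and every $x^k$ is a convex combination of them.

For (b), at iteration $k$ put $\rho=\min\{1,\tau/\kappa\}$ and restrict $X$ by $\max_j\|x_j-x_j^k\|\le\rho$. The restricted set contains a solution. The functions $v\mapsto g_j(x_j^k+\rho v)/\rho$ satisfy Assumption A2, and their violation at zero is at most $\tau/\rho\in[\kappa,1]$. The lemmas use the diameter bound in Assumption A1 only through $v^t\in\mathbb B$, which still holds. So one iteration on the scaled problem halves the bound on the violation, at the cost (9) with $\tau/\rho$ in place of $\tau$. □

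## 4 Worst-case examples

In this section, a *method* knows $X$, may be randomized, and may perform arbitrary computations. An evaluation at $x$ gives it the values and the derivatives of all orders of every $g_j$ at $x_j$. It *solves* a problem if it returns an $\varepsilon$-feasible point with probability at least $1/2$.

**Theorem 4.1** *Fix $d$, $p$, and $\beta$, and let $\varepsilon$ be sufficiently small. Consider the feasible problems (2) that satisfy Assumptions A1 and A2 and in which $X$ is a polytope, the $g_j$ are infinitely differentiable, and $q=O(\varepsilon^{-7/\nu})$. Suppose that a method solves all of them with at most $R$ evaluations.*

(a) *If $d\ge3$, then $R=\Omega(\varepsilon^{-\zeta})$.*

(b) *If $d\ge2$ and the method evaluates only at points of $X$, then $R=\Omega(\varepsilon^{-1/\nu})$.*

In the examples, each constraint stores several bits, and an evaluation reads at most one bit of each constraint. The bits describe a path that must be discovered almost step by step, and every $\varepsilon$-feasible point reveals the whole path.

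### 4.1 Construction

Let $\delta=(\varepsilon/c_0)^{1/\nu}$, where $c_0>0$ is a constant chosen below. We use a number $\sigma\le1/8$ and $N$ unit vectors $r_b\in\mathbb R^{d-1}$ at mutual distances at least $4\sqrt\sigma$, where $N$ is a power of two.

- For part (a), $\sigma=\delta^{2/d}$. A packing of the unit sphere gives $N$ of order $\sigma^{-(d-2)/2}=\delta^{-(d-2)/d}$.
- For part (b), $\sigma=1/8$ and $N=1$.

In both cases, $T=\lfloor\sigma/(2000\delta)\rfloor$, and $m$ is the power of two in $[\delta^{-3},2\delta^{-3})$.

**The expensive functions.** A group of variables, called a *block*, is written $(u,y)\in\mathbb R^{d-1}\times\mathbb R$. For $h\in\{0,1\}^N$, define
$$
\phi_h(u,y)=\max\Big\{(1-\sigma)\|u\|,\ \max_{b:\,h_b=1}r_b^Tu-\delta\Big\}-y .
$$
Fix an even smooth probability density supported in $\mathbb B$, scale it to $\delta\mathbb B$, and let $\tilde\phi_h$ be its convolution with $\phi_h$. Since $\phi_h$ is convex and $\sqrt2$-Lipschitz, $\tilde\phi_h$ is convex and $\phi_h\le\tilde\phi_h\le\phi_h+2\delta$. Moreover, $\|D^i\tilde\phi_h\|=O(\delta^{1-i})$ for $1\le i\le p+1$. Hence the $\beta$-Hölder constant of $D^p\tilde\phi_h$ is $O(\delta^{1-\nu})$. Put
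$$
g_h=c_0\delta^{\nu-1}(\tilde\phi_h-2\delta).
$$
Then
$$
\phi_h\le0\ \Rightarrow\ g_h\le0,\qquad\qquad g_h\le\varepsilon\ \Rightarrow\ \phi_h\le3\delta. \tag{10}
$$
The blocks of the points of $X$ will have norm at most $\sqrt2$. We choose $c_0$ so small that $g_h(3\,\cdot)$ satisfies Assumption A2. Dividing all the variables by three then gives both assumptions, and we work in the unscaled variables.

The bit $h_b$ affects $\phi_h$ only where $u$ belongs to
$$
D_b=\{u:r_b^Tu-\delta\ge(1-\sigma)\|u\|\}.
$$
Points of $D_b$ satisfy $\|u\|\ge\delta/\sigma$ and $\|u/\|u\|-r_b\|\le\sqrt{2\sigma}$. So two different sets $D_b$ are at distance at least $(\delta/\sigma)(4-2\sqrt2)\sqrt\sigma>2\delta$. We say that an evaluation at $(u,y)$ *reads* $h_b$ if $\mathrm{dist}(u,D_b)\le\delta$. It reads at most one bit, and the value and derivatives of $g_h$ at $(u,y)$ do not depend on the unread bits.

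**Channels.** Let $\mathbb F$ be the field with $m$ elements, and index the vectors $r_b$ by an additive subgroup $\mathbb A\subset\mathbb F$ of size $N$. There are $q=Tm^2$ blocks, indexed by $(t,i,a)\in\{1,\dots,T\}\times\mathbb F\times\mathbb F$. We call $t$ the *layer*.

The elements of $\mathcal C=\mathbb A\times\mathbb F$ are called *channels*. For $i\in\mathbb F$, the $i$th block of the channel $(b,a)$ in layer $t$ is $(t,i,a+ib)$. Its $i$th bit is the bit $h_b$ of that block. In each layer, every bit belongs to exactly one channel, and two different channels share at most one block.

**Labels.** A *label* is a pair $\pi=(\lambda,\omega)$, where $\lambda\in\mathcal C^{T+1}$ is its *key* and $\omega\in\{0,1\}^{m/8}$. The labels form a vector space over the field with two elements. For small $\delta$, a key has $(T+1)\log_2(Nm)\le m/100$ bits.

**Lemma 4.1** *For small $\delta$, there is a map $w$ from labels to $\{0,1\}^{\mathbb F}$ with the following properties.*

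(a) *If $\lambda$ is fixed and $\omega$ is uniform, any set of at most $m/100$ coordinates of $w(\lambda,\omega)$ is jointly uniform.*

(b) *If $\pi\ne\pi'$, at least $m/100$ indices $i$ satisfy $w_i(\pi)=1$ and $w_i(\pi')=0$.*

*Proof:* Take $w$ to be a uniformly random affine map over the field with two elements. By the binary entropy bound, $\mathbb F$ has at most $2^{0.081m}$ subsets of size at most $m/100$.

Property (a) can fail only if, in the matrix that multiplies $\omega$, the rows indexed by a non-empty such subset sum to zero. This has probability at most $2^{0.081m-m/8}$.

For $\pi\ne\pi'$, the vectors $w(\pi)$ and $w(\pi')$ are independent and uniform. So (b) fails for this pair with probability at most $2^{0.081m}(3/4)^{0.99m}\le2^{-0.32m}$. There are at most $2^{0.27m}$ ordered pairs. The total probability of failure is therefore less than one for large $m$. □

**The cheap set.** A *path* is a sequence of labels $\boldsymbol\pi=(\pi_1,\dots,\pi_T)$, with keys $\lambda_1,\dots,\lambda_T$. Writing $\lambda[t]$ for the $t$th component of a key, the channels of the path are
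$$
c_1=0,\qquad c_t=\lambda_1[t]+\dots+\lambda_{t-1}[t],\quad t=2,\dots,T+1. \tag{11}
$$
The point $x(\boldsymbol\pi)$ is defined as follows. In layer $t$, the $i$th block of $c_t=(b,a)$ has the value $(r_b,\,1-\sigma+\sigma w_i(\pi_t))$, and the other blocks are zero. The polytope $X$ is the convex hull of all the points $x(\boldsymbol\pi)$.

**The random problem.** Choose independent uniform labels $\Pi(t,c)$ for all layers $t$ and channels $c$. Set the $i$th bit of channel $c$ in layer $t$ equal to $w_i(\Pi(t,c))$. This determines all the expensive functions.

The *true path* $\boldsymbol\pi^*$, with channels $c_t^*$, is defined recursively by (11) and $\pi_t^*=\Pi(t,c_t^*)$. We have $\phi_h(0)=0$. Also, $\phi_h(r_b,1-\sigma+\sigma h_b)\le0$, because $r_{b'}^Tr_b\le1-8\sigma$ for $b'\ne b$. By (10), $x(\boldsymbol\pi^*)$ solves (2).

### 4.2 Proof of the lower bounds

**Lemma 4.2** *If $x$ is $\varepsilon$-feasible, every representation of $x$ as a convex combination of the points $x(\boldsymbol\pi)$ gives weight at least $3/4$ to the true path.*

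*Proof:* Regard the weights as a probability distribution on paths. Fix $t\le T$, write $c_t^*=(b,a)$, and let $(u_i,y_i)$ be the $i$th block of this channel in layer $t$. Consider the linear function
$$
J(x)=\sum_{i:\,w_i(\pi_t^*)=1}\left(r_b^Tu_i-y_i\right).
$$
By (10), each term is at most $4\delta$, so $J(x)\le4\delta m$.

Now evaluate $J$ at a point $x(\boldsymbol\pi)$. If $c_t\ne c_t^*$, at most one term is nonzero, and $J\ge-2$. If $c_t=c_t^*$, then $J$ is $\sigma$ times the number of indices with $w_i(\pi_t^*)=1$ and $w_i(\pi_t)=0$. This is nonnegative, and it is at least $\sigma m/100$ when $\pi_t\ne\pi_t^*$. Taking expectations,
$$
\Pr(c_t=c_t^*,\ \pi_t\ne\pi_t^*)\le\frac{100(4\delta m+2)}{\sigma m}\le\frac{500\delta}\sigma .
$$
By (11), a path that first differs from $\boldsymbol\pi^*$ at position $t$ belongs to this event. Summing over $t$ gives $\Pr(\boldsymbol\pi\ne\boldsymbol\pi^*)\le500T\delta/\sigma\le1/4$. □

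We call a channel of a layer *open* once more than $m/100$ of its bits have been read, and *closed* until then. We help the method by giving it every bit that it reads and the label of every open channel. This information, called the *history*, determines all the results of its evaluations.

**Lemma 4.3** *Suppose that a deterministic method makes $R\le T/8$ evaluations and never opens more than half of the channels of any layer. Then, on the random problem, it returns an $\varepsilon$-feasible point with probability less than $1/2$.*

*Proof:* The event that a given history occurs is an intersection of conditions on individual labels $\Pi(t,c)$. Hence the labels remain independent given the history. For a closed channel, the condition fixes at most $m/100$ bits, so its key remains uniform by Lemma 4.1(a).

Let $F_n$ be the first layer $t$ in which $c_t^*$ is closed after $n$ evaluations, with $F_n=T+1$ if there is none. Then $F_0=1$, and the history determines $F_n$ and $c_1^*,\dots,c_{F_n}^*$.

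Given a history with $F_n=t\le T$, the channels $c_{t+1}^*,\dots,c_{T+1}^*$ are independent and uniform. To see this, condition also on all the labels except $\Pi(t,c_t^*)$, whose key $\lambda_t^*$ is uniform. By (11), each $c_s^*$ with $s>t$ equals $\lambda_t^*[s]$ plus a function of $c_{t+1}^*,\dots,c_{s-1}^*$, which proves the assertion.

The history also determines the next evaluation point, and so it determines which channels will be open after that evaluation. The event $F_{n+1}\ge t+1+l$ requires that $t+l\le T$ and that $c_{t+1}^*,\dots,c_{t+l}^*$ be among those channels. Its conditional probability is thus at most $2^{-l}$. Summing over $l\ge0$ gives $\mathbb E(F_{n+1}-F_n)\le2$. By Markov's inequality,
$$
\Pr(F_R=T+1)\le2R/T\le1/4 .
$$

Fix in advance a convex representation of each point of $X$. From the output of the method, take a path of largest weight and use its last channel as a guess for $c_{T+1}^*$. By Lemma 4.2, the guess is correct whenever the output is $\varepsilon$-feasible. Given a final history with $F_R\le T$, it is correct with probability at most $1/(Nm)$. The probability of success is therefore at most $1/4+1/(Nm)<1/2$. □

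*Proof of Theorem 4.1:* By fixing the random choices of the method, we obtain a deterministic method that succeeds on the random problem with probability at least $1/2$. We may assume that it makes exactly $R$ evaluations.

(a) An evaluation reads at most $m^2$ bits in each layer. So at most $100Rm$ of the $Nm$ channels of a layer are opened. By Lemma 4.3, $R>\min\{T/8,N/200\}$. Both $T$ and $N$ are of order $\delta^{-(d-2)/d}$, that is, of order $\varepsilon^{-\zeta}$.

(b) At a point of $X$, for fixed $t$ and $i$, the $u$-components of the blocks $(t,i,a)$, $a\in\mathbb F$, have norms whose sum is at most one. Reading a bit requires $\|u\|\ge\delta/\sigma-\delta\ge\delta$. So an evaluation in $X$ reads at most $m/\delta$ bits in each layer. If $R\le T/8$, at most $100R/\delta\le\delta^{-2}\le m/2$ channels of a layer are opened, which contradicts Lemma 4.3. Hence $R>T/8$, and $T$ is of order $\varepsilon^{-1/\nu}$. □

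## 5 Final remarks

The exponent $\zeta$ results from balancing two costs. Up to logarithmic factors, learning a constraint well enough to make steps of relative length $1/\Lambda$ safe takes $(\Lambda\varepsilon^{1/\nu})^{-(d-2)/2}$ evaluations. Averaging then takes $\Lambda$ more. The examples of Section 4 force the same choice: a method either reads a fixed fraction of all the bits of a layer or follows the path through the layers.

The results also bear on two design choices in [3]. For the convex problems considered here, higher smoothness improves the exponent, but higher derivatives are not needed to obtain the improvement. Evaluating only at points that satisfy the cheap constraints does have a cost. For $d=2$, it turns a polylogarithmic complexity into one that is at least a power of $1/\varepsilon$.

Several limitations remain. The bounds count complete evaluations; when constraints are charged individually, the sequential approach of [9] is the relevant comparison. The constants grow quickly with $d$, the method uses exact centroids and moments in dimensions up to $d+1$, and it has not been tested numerically. The polytope of Section 4 is defined by exponentially many points, so the lower bounds do not exclude faster methods for particular cheap sets. Closing the logarithmic gap, and finding the corresponding exponent for nonconvex constraints, are left open.
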